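# On telling interacting membrane proteins from independent clusters: sharp thresholds for the Ising lattice gas at strong and weak attraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanoscale images of membrane proteins are interpreted both with models of independent clusters and with models of interacting molecules, such as the Ising lattice gas. Correlation functions discriminate poorly between models. Here we ask when no statistic can do so: when does the nearest-neighbor Ising gas on $\mathbb Z^d$, $d\ge2$, have *exactly* the law of a union of independent Poisson clusters of arbitrary shapes? We locate the threshold asymptotically at both ends of the temperature range. Let $w$ be the Boltzmann factor of a contact, and $\lambda$ the activity relative to its value at condensation. For large $w$, the gas is such a cluster process if $1-\lambda\ge(1+C/w)w^{-d}$, and is not one if $0\le1-\lambda\le(1-C/\log w)w^{-d}$. A cold lattice vapor is therefore exactly an ideal gas of overlapping droplets, up to an exponentially small and sharply determined distance from condensation. For fixed activity and $w\to1$, the threshold is an explicit algebraic number. In the plane it corresponds to a coverage of $(3-\sqrt3)/6\approx21.1\%$. Below these thresholds a static image cannot distinguish the two mechanisms, although the cluster parameters are uniquely defined. Intermediate temperatures, including the critical point, are not treated.

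## Introduction

Localization microscopy shows that many membrane proteins are distributed unevenly. The pattern is usually summarized by a cluster size and a number of molecules per cluster, often obtained from the Pair Correlation Function (PCF) [1, 2]. Such summaries presuppose that the pattern consists of clusters. A different explanation is that molecules attract their neighbors and fluctuate in equilibrium, as in the Ising model [3, 4].

Shivanandan, Unnikrishnan and Radenovic [1] applied the same *model-free* estimators to several Neyman–Scott processes and to the Ising PCF, which they included as a physical model outside that class. They observed that the PCF does not single out a model, and reported little success with tests based on another statistic. This leaves a more basic question. Would a better statistic tell interaction from clustering, or can the two produce the same random pattern?

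The question also has a history in physics. The droplet theory of condensation treats a vapor as an ideal gas of clusters [5], and rigorous versions of this picture include approximations with error bounds [6, 7]. Forsström, Gantert and Steif [8] studied the exact property under the name *Poisson representability*. They proved it for positively correlated binary Markov chains, hence for the one-dimensional Ising model. They disproved it for $d\ge2$ at zero field and weak coupling, and noted that their argument extends to a field. Follow-up work on tree-indexed Markov chains found that the answer on trees depends on the parameters. Bethuelsen and Forsström [9] disproved it for the planar low-temperature plus state, and left the minus state, which is the saturated vapor, open. These works do not give a representation of an interacting Ising model on $\mathbb Z^d$ with $d\ge2$.

In this work, we find where representability ends for strong and for weak attraction, with matching necessary and sufficient conditions. The main result concerns strong attraction. There the representation holds at every fixed degree of undersaturation once the temperature is low enough. It breaks down strictly before condensation, at the Ising field
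$$h=-\left(\tfrac12+o(1)\right)e^{-4d\beta},\qquad\beta\to\infty .$$

The difficulty is that the weight of a cluster is an alternating sum, whose sign must be controlled for every shape and size. Convergence of a cluster expansion bounds only its magnitude. We control the sign by passing from Mayer's positive graph weights to the true weights one site at a time.

## Materials and Methods

### Background definitions

Throughout, $d\ge2$. For finite $A\subset\mathbb Z^d$, let $e(A)$ be the number of nearest-neighbor edges inside $A$, and $b(A)$ the number joining $A$ to its complement. The lattice gas with activity $z>0$ and contact factor $w>1$ in a finite region $\Lambda$ is the random set $X$ with
$$
\mathsf P_\Lambda(X=A)=\frac{z^{|A|}w^{e(A)}}{Z_\Lambda},\qquad Z_\Lambda=\sum_{A\subset\Lambda}z^{|A|}w^{e(A)} .
$$
We write
$$\theta=w-1,\qquad q=w^{-d},\qquad \lambda=z/q .$$
Since $2d|A|=2e(A)+b(A)$,
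$$
z^{|A|}w^{e(A)}=\lambda^{|A|}w^{-b(A)/2}. \tag{1}
$$
This is the Ising model with weight $\exp(\beta\sum\sigma_u\sigma_v+h\sum\sigma_u)$ and minus boundary condition, where $w=e^{4\beta}$ and $\lambda=e^{2h}$. For large $w$, condensation occurs at $\lambda=1$.

By *the gas* we mean the limit $\mathsf P$ of $\mathsf P_\Lambda$ as $\Lambda\uparrow\mathbb Z^d$. It is translation invariant, and is the only Gibbs state when $\lambda\ne1$. Its coverage $\rho=\mathsf P(0\in X)$ increases with $\lambda$ [10].

A *cluster process* is specified by a nonnegative weight for each finite nonempty set $S$. Independently for each $S$, a Poisson number of copies of $S$ is placed, with this weight as its mean. The pattern is the union of the sets placed. No shape is assumed. Clusters may overlap, and a site covered several times counts as one occupied site.

### Theoretical expressions for the cluster weights

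Define
$$
\nu(S)=\sum_{I\subset S}(-1)^{|S\setminus I|}\log Z_I,\qquad\text{so that}\qquad \log Z_\Lambda=\sum_{S\subset\Lambda}\nu(S). \tag{2}
$$
This Möbius transform is familiar from cluster expansions [11]. The gas is a cluster process if and only if $\nu(S)\ge0$ for all $S$, and its weights are then necessarily $\nu$. If some $\nu(S)$ is negative, no Gibbs state has a representation, even with infinite clusters allowed. This criterion is essentially that of [8], and is proved as Lemma 1 in the Appendix.

We will compare $\nu$ with Mayer's connected-graph weight
$$
\zeta(S)=z^{|S|}\sum_{\omega}\theta^{|\omega|},
$$
where $\omega$ runs over the sets of edges inside $S$ that connect $S$. We set $\zeta(\emptyset)=0$.

## Results

### Case of strong attraction

**Theorem 1.** *For each $d\ge2$ there are constants $C$ and $w_0$ such that the following hold for $w\ge w_0$ and $0<\lambda\le1$.*

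*(a) If $1-\lambda\ge(1+C/w)\,q$, the gas is a cluster process, and for every finite $S$,*
$$
(1-Cq)^{|S|}\zeta(S)\le\nu(S)\le\zeta(S). \tag{3}
$$

*(b) If $1-\lambda\le(1-C/\log w)\,q$, the gas is not a cluster process.*

*(c) For every $\lambda\le1$, the bounds (3) hold for all $S$ contained in a cube with at most $w^d$ sites per side.*

Part (b) includes $\lambda=1$, the case left open in [9], for large $\beta$. By part (c), the sets responsible for (b) have diameter exponentially large in $\beta$. The threshold therefore cannot be found by examining clusters of any fixed size.

**Origin of the threshold.** The following heuristic explains the constant. The leading contribution to $\nu(S)$ comes from one droplet filling $S$. The quadratic term of the logarithm subtracts pairs of droplets that cover $S$ together. Per site, the second droplet costs a factor $\lambda$, and a factor $1-q$ for the monomers it displaces. It gains a factor $1+2q$, since either droplet may now have a vacancy where the other has none. The negative term thus wins on large sets when $\lambda(1+q)>1$.

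### Case of weak attraction

Let
$$c_k(z)=\Big(z\frac{d}{dz}\Big)^k\log(1+z),$$
and let $z_*$ be the smallest positive zero of $c_{2d}$.

**Theorem 2.** *Fix $d\ge2$ and $z\ne z_*$. For all $w>1$ sufficiently close to $1$, the gas is a cluster process if and only if $z<z_*$.*

As $w\to1$, the coverage tends to $z/(1+z)$. In the plane, $c_4(z)=z(1-4z+z^2)/(1+z)^4$, so the threshold is
$$
z_*=2-\sqrt3,\qquad \rho_*=\frac{3-\sqrt3}{6}\approx0.211 .
$$
For $d=3$ the threshold coverage is about $0.041$.

The necessity half comes from star-shaped sets, and is a version of the obstruction by zeros of polylogarithms found in [8]. The new half says that stars are asymptotically the only obstruction, uniformly over all cluster sizes and shapes.

### Estimation based on the Pair Correlation Function

Suppose that the gas is a cluster process, as in Theorem 1(a), or Theorem 2 with $z<z_*$. The two descriptions then give the same law for the occupied sites. This remains true after any labeling, blinking or localization mechanism that acts on those sites. Every test based on a static image rejects with the same probability under both descriptions.

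The cluster parameters are nevertheless identifiable. Let $g(r)=\mathsf P(0,r\in X)/\rho^2$ for $r\ne0$. The Poisson probabilities that one or two sites are vacant give, as in [8, Proposition 2.8],
$$
\sum_{S\ni0}\nu(S)=-\log(1-\rho),\qquad
\sum_{S\ni0,r}\nu(S)=\log\Big[1+\frac{\rho^2(g(r)-1)}{(1-\rho)^2}\Big]. \tag{4}
$$
The mean size of a cluster through a given site is therefore
$$
N^{\rm cluster}=1+\frac{1}{-\log(1-\rho)}\sum_{r\ne0}\log\Big[1+\frac{\rho^2(g(r)-1)}{(1-\rho)^2}\Big].
$$
This is an exact counterpart, for an interacting gas, of the formula $1+\rho\int(g-1)$ used in [1, 2]. By (2) and dominated convergence, the number of clusters per site is
$$
\kappa=\sum_{S\ni0}\frac{\nu(S)}{|S|}=\lim\frac{\log Z_\Lambda}{|\Lambda|},
$$
with the limit taken along cubes. The right side is the pressure in units of $k_BT$, so the clusters obey the ideal gas law exactly.

## Discussion

The difficulty of identifying models, noted in [1], can persist with complete spatial information. In the regimes found here, a perfect fit of an independent-cluster model does not exclude equilibrium attraction between neighbors. Separating the two explanations requires dynamics, perturbations, or prior restrictions on cluster shape. On the other hand, cluster numbers and sizes have an unambiguous meaning for the Ising gas in these regimes.

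The results have limits. The clusters are general connected sets combined by union, rather than points scattered independently around a center. The failure in Theorem 1(b) involves very large sets and does not provide a practical test. The thresholds are asymptotic, and we have not proved that there is a single transition in $\lambda$ at fixed $w$. The location of the boundary at intermediate temperatures, in particular near the critical point, is not determined here.

## Appendix

Two sites *touch* if their $\ell^\infty$ distance is $1$, and "$*$-connected" refers to this relation. Edges are always nearest-neighbor edges. Let $\partial A$ be the set of sites outside $A$ that touch $A$, and $\bar A=A\cup\partial A$. A site is *interior* to $A$ if it and all sites touching it lie in $A$. At most $3^d|\partial A|$ sites of $\bar A$ are not interior to $A$.

In the proof of Theorem 1 and its lemmas, $w$ is large, $\lambda\le1$, and the constants in $O(\cdot)$ depend only on $d$. We put $\varepsilon=C/w\le1$. The constant $C$ is chosen after the implied constants, and $w_0$ is chosen last.

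### The positivity criterion

**Lemma 1.** *If $\nu\ge0$, the gas is a cluster process, with weights $\nu$ and no others. If some Gibbs state is the union of a Poisson family of finite or infinite sets, then $\nu\ge0$.*

*Proof.* Let $\nu\ge0$. By (2), the union of the clusters contained in $\Lambda$ lies in $I\subset\Lambda$ with probability $Z_I/Z_\Lambda$. It therefore has law $\mathsf P_\Lambda$. Now let $\Lambda\uparrow\mathbb Z^d$.

Conversely, suppose that a Gibbs state is a Poisson union. For nonempty $S\subset\Lambda$, let $\mu_\Lambda(S)$ be the intensity of sets that miss $\partial\Lambda$ and meet $\Lambda$ in exactly $S$. Condition on $\partial\Lambda$ being vacant, which has positive probability. The Markov property and Poisson independence give
$$
Z_I/Z_\Lambda=\exp\Big(-\sum_{S\subset\Lambda,\ S\not\subset I}\mu_\Lambda(S)\Big),\qquad I\subset\Lambda .
$$
Möbius inversion yields $\nu(S)=\mu_\Lambda(S)\ge0$. The total intensity through a site is finite. Hence, if all clusters are finite, $\mu_\Lambda(S)$ tends to the weight of $S$ as $\Lambda\uparrow\mathbb Z^d$. This proves uniqueness. □

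### A contour estimate

A *solid* is a finite nonempty $*$-connected set with $*$-connected complement. Let $\partial^{\rm in}V$ be the set of sites of $V$ that touch its complement. Both $|\partial V|$ and $|\partial^{\rm in}V|$ are at most $3^db(V)$.

We use the standard Peierls count: the number of solids $V\ni0$ with $b(V)=n$ is at most $e^{O(n)}$. It follows from the $*$-connectedness of $\partial^{\rm in}V$ [10, 12]. A finite set with at least two sites has $b(V)\ge4d-2$, and $w^{-(2d-1)}\le q/w$. Hence, for any constant $L=L(d)$,
$$
\sum_{V\ni0\text{ solid},\ |V|\ge2}L^{b(V)}w^{-b(V)/2}=O(q/w). \tag{5}
$$

**Lemma 2.** *Let $\gamma=2+O(1/w)$, $a=1-(2+\varepsilon/4)q$, and*
$$\psi(D)=a^{|D|}\gamma^{|\partial D|}w^{-b(D)/2}.$$
*The sum of $\psi(D)$ over finite $*$-connected $D\ni y$ with $|D|\ge2$ is $O(q/w)$. The same holds for $e^{3q|D|}\psi(D)$ if $D$ is restricted to a cube of side at most $1/q$.*

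*Proof.* Call the finite $*$-components of the complement of $D$ its holes, and let $V$ be $D$ with its holes filled. The set $V$ and the holes $H$ are solids, and
$$
b(D)=b(V)+\sum_Hb(H),\qquad|\partial D|\le|\partial V|+\sum_H|\partial^{\rm in}H| .
$$
Give a solid $H$ the weight $u(H)=\gamma^{|\partial^{\rm in}H|}w^{-b(H)/2}$. By (5), the solids with a prescribed lexicographically first site have total weight $\gamma q+O(q/w)$. For large $C$ this is at most $1-a$.

For any finite set $G$, define
$$t(G)=\sum a^{|G\setminus\bigcup H|}\prod_Hu(H),$$
where the sum is over families of disjoint solids in $G$. The first site of $G$ is either uncovered or the first site of one of these solids. Induction on $|G|$ therefore gives $t(G)\le a+(1-a)=1$.

Consequently, the sets $D$ with a given filling $V$ contribute at most $\gamma^{|\partial V|}w^{-b(V)/2}$, and (5) applies. If $D$ lies in a cube of side at most $1/q$, so does $V$, and $|V|\le b(V)/(2q)$. The extra factor is then at most $e^{2b(V)}$, and (5) applies again. □

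### Interpolating between $\zeta$ and $\nu$

Fix a cube $\Lambda$. For $U\subset\Lambda$, let $\mathcal A_U$ be the real commutative algebra with generators $x_v$, $v\in\Lambda$, and relations
$$
x_v^2=x_v\quad(v\in U),\qquad x_v^2=0\quad(v\notin U).
$$
The monomials $x^B=\prod_{v\in B}x_v$ form a basis. The product $x^{B_1}x^{B_2}$ is $x^{B_1\cup B_2}$ if $B_1\cap B_2\subset U$, and zero otherwise. We write $\preceq$ for coefficientwise order. It is preserved under multiplication by elements $\succeq0$.

Consider the element $\mathcal Z=\sum_{A\subset\Lambda}z^{|A|}w^{e(A)}x^A$. For each assignment of values $0$ or $1$ to the variables in $U$, it is a positive number plus a nilpotent element. It therefore has a unique real logarithm,
$$
\log\mathcal Z=\sum_{B\subset\Lambda}\nu_U(B)\,x^B\quad\text{in }\mathcal A_U .
$$
Evaluation at $0$–$1$ vectors gives $\nu_\Lambda=\nu$. Expanding $w=1+\theta$ on each edge and collecting connected components gives $\nu_\emptyset=\zeta$.

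We will enlarge $U$ one site at a time, in the spirit of the Dobrushin–Shearer induction [13]. For nonempty $D\subset B\setminus U$, put
$$
Q_U(B,D)=\sum_{\substack{B_1\cup B_2=B\\ D\subset B_1\cap B_2\subset U\cup D}}\nu_U(B_1)\,\nu_U(B_2),
$$
where the pairs are ordered. We write $Q_U(B,y)$ when $D=\{y\}$. Set
$$\delta=2^{3^d}q,\qquad z'=(1-\delta)z .$$
Call $U$ *good* if $\nu_U\ge0$ and, for all $B\subset\Lambda$ and $y\in B\setminus U$,
$$
Q_U(B,y)\le\delta(B,y)\,\nu_U(B),\qquad
\delta(B,y)=\begin{cases}(2+\varepsilon)q&\text{if $y$ is interior to $B$,}\\ \delta&\text{otherwise.}\end{cases} \tag{6}
$$

**Lemma 3.** *Let $U$ be good and $y\in\Lambda\setminus U$. If $y\notin B$, then $\nu_{U\cup y}(B)=\nu_U(B)$. If $y\in B$, then*
$$
\big(1-\tfrac12\delta(B,y)\big)\nu_U(B)\le\nu_{U\cup y}(B)\le\nu_U(B).
$$
*If also $B\ne\{y\}$, the upper bound improves to $(1-z')\nu_U(B)$.*

*Proof.* Write $\mathcal Z=\mathcal Z_0(1+x_yR)$, where $\mathcal Z_0$ and $R$ do not involve $x_y$. The coefficient of $x_y$ in $\log\mathcal Z$ is $R$ in $\mathcal A_U$, and $\log(1+R)$ in $\mathcal A_{U\cup y}$. The remaining part is $\log\mathcal Z_0$ in both.

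For $B\ni y$, the coefficients of $x^{B\setminus y}$ in $R$ and $R^2$ are $\nu_U(B)$ and $Q_U(B,y)$. Thus $0\preceq R^{n+1}\preceq\delta R^n$ for $n\ge1$. The logarithmic series converges and has decreasing alternating terms, so
$$
R-\tfrac12R^2\preceq\log(1+R)\preceq R-\big(\tfrac12-\tfrac\delta3\big)R^2 .
$$
This gives the first two bounds. The constant term of $R$ is $z$, so $Q_U(B,y)\ge2z\,\nu_U(B)$ when $B\ne\{y\}$. This gives the improvement. □

### Merging two overlapping clusters

Let $J\subset\Lambda$ satisfy $U\cap\bar J=\emptyset$. For $A\subset\bar J\cap\Lambda$, define
$$
\Phi(A)=\sum_{B:\,B\cap\bar J=A}\nu_U(B)\,x^{B\setminus A}.
$$
For a partition $\pi$, let $\Phi(\pi)$ be the product of $\Phi$ over its blocks, with the empty product equal to $1$. Let $E(A)$ be the set of edges inside $A$ that have an endpoint in $J$.

**Lemma 4.** *For nonempty $A\subset\bar J\cap\Lambda$,*
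$$
\Phi(A)=z^{|A\cap J|}\sum_\pi\Phi(\pi)\,W(A,\pi). \tag{7}
$$
*Here $\pi$ runs over partitions of $A\setminus J$, and $W(A,\pi)$ is the sum of $\theta^{|\omega|}$ over those $\omega\subset E(A)$ that connect $A$ once the sites in each block of $\pi$ are identified.*

*Proof.* Write $\mathcal Z=\sum_{A\subset\bar J\cap\Lambda}\mathcal Z(A)x^A$, where the coefficients involve only variables outside $\bar J$. The variables in $\bar J$ square to zero. Exponentiating $\log\mathcal Z$ therefore gives
$$
\mathcal Z(A)/\mathcal Z(\emptyset)=\sum_{\pi\text{ partition of }A}\Phi(\pi). \tag{8}
$$
These relations determine $\Phi$ on nonempty sets by induction on $|A|$.

No edge joins $J$ to the complement of $\bar J$. Hence
$$
\mathcal Z(A)=z^{|A\cap J|}\Big(\sum_{\omega\subset E(A)}\theta^{|\omega|}\Big)\mathcal Z(A\setminus J).
$$
Expand the last factor by (8), and split each pair $(\omega,\pi)$ into its connected components. This shows that the right sides of (7) also satisfy (8), so they equal $\Phi(A)$. □

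**Lemma 5.** *Suppose that $\nu_U\ge0$.*

*(i) If $\emptyset\ne D\subset B$ and $U\cap\bar D=\emptyset$, then*
$$
Q_U(B,D)\le\lambda^{|D|}w^{-b(D)/2}\,(1+O(q/w))^{|D|}\,(2+O(1/w))^{|\partial D|}\,\nu_U(B).
$$

*(ii) If $y$ is interior to $B$, and $U$ has no site within $\ell^\infty$ distance $2$ of $y$, then*
$$Q_U(B,y)\le(2+O(1/w))\,z\,\nu_U(B).$$

*Proof.* (i) Take $J=D$ and $T=B\cap\partial D$. By the multiplication rule, $Q_U(B,D)$ is the coefficient of $x^{B\setminus\bar D}$ in
$$
\sum_{T_1\sqcup T_2=T}\Phi(D\cup T_1)\,\Phi(D\cup T_2). \tag{9}
$$

Open each edge inside $D$ independently with probability $\theta/w=1-1/w$. Let $p_D$ be the probability that the endpoints of every edge inside $D$ are joined by an open path.

For a partition $\pi$ of $T'\subset T$, let $W^\circ(\pi)$ be the sum of $\theta^{|\omega|}$ over sets $\omega$ of edges between $D$ and $T'$ with the following property: $\omega$, the blocks of $\pi$, and *all* edges inside $D$ together connect $D\cup T'$. Summing over the edges inside $D$ gives
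$$
p_D\,w^{e(D)}W^\circ(\pi)\le W(D\cup T',\pi)\le w^{e(D)}W^\circ(\pi).
$$
Let $\pi_1,\pi_2$ be partitions of the disjoint sets $T_1,T_2$. Taking the union of the two edge sets is injective and preserves connectedness, so
$$W^\circ(\pi_1)W^\circ(\pi_2)\le W^\circ(\pi_1\cup\pi_2).$$
Each partition of $T$ arises from at most $2^{|T|}$ pairs $(\pi_1,\pi_2)$, and all $\Phi(\pi)\succeq0$. By Lemma 4, the expression (9) is therefore
$$
\preceq\ 2^{|\partial D|}\,z^{|D|}w^{e(D)}\,p_D^{-1}\,\Phi(D\cup T). \tag{10}
$$

It remains to bound $p_D$. An edge with an endpoint interior to $D$ has $2d-2$ edge-disjoint detours of length three inside $D$. Its endpoints are disconnected with probability at most $w^{-1}(3/w)^{2d-2}=O(q/w)$. There are at most $d|D|$ such edges. For each of the $O(|\partial D|)$ other edges, this probability is at most $1/w$. Harris's inequality for increasing events gives
$$
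p_D^{-1}\le(1+O(q/w))^{|D|}(1+O(1/w))^{|\partial D|}.
$$
Now take the coefficient of $x^{B\setminus\bar D}$ in (10) and use (1).

(ii) Let $J$ be the cube of radius $1$ about $y$, and $A=B\cap\bar J$, so that $J\subset A$. Then $Q_U(B,y)$ is the coefficient of $x^{B\setminus\bar J}$ in $\sum\Phi(A_1)\Phi(A_2)$. The sum is over the $O(1)$ ordered pairs with $A_1\cup A_2=A$ and $A_1\cap A_2=\{y\}$.

Suppose first that $A_i\cap J=\{y\}$ for some $i$. Then $y$ is isolated in $A_i$. By (7), $\Phi(A_i)=0$ unless $A_i=\{y\}$, and $\Phi(\{y\})=z$. These pairs contribute exactly $2z\,\Phi(A)$.

Otherwise both sets meet $J\setminus\{y\}$. This shell is connected by nearest-neighbor edges, because $d\ge2$. So it contains an edge $f$ joining $A_1$ to $A_2$. The sets $E(A_1)$, $E(A_2)$ and $\{f\}$ are disjoint. The map
$$(\omega_1,\pi_1,\omega_2,\pi_2)\mapsto(\omega_1\cup\omega_2\cup\{f\},\ \pi_1\cup\pi_2)$$
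is therefore an injection into the terms of (7) for $A$. Hence $\Phi(A_1)\Phi(A_2)\preceq(z/\theta)\,\Phi(A)$. Summing over the pairs proves the claim. □

### Proof of Theorem 1(a) and (c)

Assume that $\lambda\le1-(1+\varepsilon)q$. We show by induction that every $U\subset\Lambda$ is good. Suppose that all proper subsets of $U$ are good. Lemma 3 then applies to each one-site step between subsets of $U$. Since $\nu_\emptyset=\zeta\ge0$, we have $\nu_{U'}\ge0$ for all $U'\subset U$. Fix $B$ and $y\in B\setminus U$. We must prove (6).

**Step 1: a prescribed overlap.** For $D\ni y$, let $Q^D$ be the part of the sum $Q_U(B,y)$ in which $B_1\cap B_2\cap\bar D=D$. We claim that
$$
Q^D\le\psi(D)\,\nu_U(B), \tag{11}
$$
with $\psi$ as in Lemma 2. We may assume $D\subset B$ and $D\setminus\{y\}\subset U$, since otherwise $Q^D=0$.

Let $U'=U\setminus\bar D$. The pairs in $Q^D$ are exactly those in $Q_{U'}(B,D)$. Apply the upper bounds of Lemma 3 to both factors. The improved bound applies at each site of $D\setminus\{y\}$, because both $B_i$ also contain $y$. Thus
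$$
Q^D\le(1-z')^{2|D|-2}\,Q_{U'}(B,D).
$$
Sites interior to $D$ are interior to $B$, so the lower bound of Lemma 3 gives
$$
\nu_{U'}(B)\le\big(1-(1+\tfrac\varepsilon2)q\big)^{-|D|}(1-\delta)^{-3^d|\partial D|}\,\nu_U(B).
$$
Combining these with Lemma 5(i), we obtain
$$Q^D\le\alpha^{|D|}\gamma^{|\partial D|}w^{-b(D)/2}\,\nu_U(B),$$
where $\gamma=2+O(1/w)$ absorbs the factor $(1-z')^{-2}$, and
$$
\alpha=\frac{\lambda\,\big(1-(1-\delta)\lambda q\big)^2}{1-(1+\varepsilon/2)q}\,\big(1+O(q/w)\big).
$$
The numerator increases with $\lambda\in(0,1]$. Evaluating it at $\lambda=1-(1+\varepsilon)q$ gives
$$\alpha\le1-(2+\varepsilon/2)q+O(q/w)\le a$$
for large $C$. This proves (11).

**Step 2: arbitrary $y$.** Classify the pairs by the $*$-component $D$ of $y$ in $B_1\cap B_2$. By (11) and Lemma 2,
$$
Q_U(B,y)\le\big(\gamma^{3^d-1}q+O(q/w)\big)\nu_U(B)\le\delta\,\nu_U(B).
$$

**Step 3: $y$ interior to $B$.** We divide the pairs into three classes.

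- The $*$-component of $y$ in $B_1\cap B_2$ has at least two sites. As in Step 2, these pairs contribute $O(q/w)\,\nu_U(B)$.
- That component is $\{y\}$, but $B_1\cap B_2$ contains a site $y'$ at $\ell^\infty$ distance $2$ from $y$. Let $D'$ be the $*$-component of $y'$. Apply (11) to $D=\{y\}\cup D'$, for which $\psi(D)\le\psi(\{y\})\psi(D')$. Summing over $y'$ and $D'$ with Lemma 2 gives $O(q^2)\,\nu_U(B)$.
- The set $B_1\cap B_2$ has no other site within distance $2$ of $y$. Let $U''$ be $U$ with the sites within that distance removed. These are exactly the pairs in $Q_{U''}(B,y)$. By Lemma 3, $\nu_U(B_i)\le\nu_{U''}(B_i)$ and $\nu_{U''}(B)\le(1+O(q))\nu_U(B)$. Lemma 5(ii) then bounds the contribution by $(2+O(1/w))q\,\nu_U(B)$.

For large $C$, the total is at most $(2+\varepsilon)q\,\nu_U(B)$. Hence $U$ is good.

Iterating Lemma 3 from $U=\emptyset$ to $U=\Lambda$ gives (3) for $S\subset\Lambda$. The cube was arbitrary, so (a) follows from Lemma 1.

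For (c), let $\Lambda$ have side at most $1/q$, and let $\lambda\le1$ be arbitrary. Now $\alpha\le1\le ae^{3q}$, so (11) holds with $e^{3q|D|}\psi(D)$ in place of $\psi(D)$. Steps 2 and 3 go through with the second assertion of Lemma 2. □

### Proof of Theorem 1(b)

Suppose that $1-q\le\lambda\le1$ and $\nu\ge0$. Let $\Lambda$ be a cube with $N$ sites, and let $X,X'$ be independent with law $\mathsf P_\Lambda$. We estimate the probability $p_2$ that $X\cup X'=\Lambda$ in two ways.

**Few clusters are larger than a monomer.** We first recall the Peierls argument at $\lambda=1$. If $0$ is occupied, let $V$ be its filled occupied $*$-component. Exchanging occupied and vacant sites in $V$ removes $b(V)$ boundary edges. So a given $V$ has probability at most $w^{-b(V)/2}$. By (5) and monotonicity in $\lambda$, we have $\rho\le q+O(q/w)$.

Since $\nu(\{0\})=\log(1+z)=q+O(q^2)$, equation (4) now gives
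$$
M:=\sum_{S\subset\Lambda,\ |S|\ge2}\nu(S)=O(Nq/w).
$$
Also, $Z_\Lambda=(1+z)^Ne^M$ by (2).

**Lower bound.** By (1), the configuration $\Lambda\setminus H$ has weight at least $\lambda^Nw^{-b(\Lambda)/2}q^{|H|}$. Summing over pairs of disjoint vacancy sets gives
$$
p_2\ge\frac{\lambda^{2N}w^{-b(\Lambda)}(1+2q)^N}{Z_\Lambda^2}\ge\lambda^{2N}w^{-b(\Lambda)}e^{-O(Nq/w)}. \tag{12}
$$

**Upper bound.** Represent $X$ by the clusters contained in $\Lambda$. Let $n$ be the number of clusters of size at least two, which is Poisson with mean $M$. Let $m$ be the number of sites they leave uncovered. Monomers cover sites independently with probability $s=z/(1+z)$, so
$$
\mathsf E[s^m]=\mathsf P_\Lambda(X=\Lambda)\le\Big(\frac{\lambda}{1+z}\Big)^N .
$$
The union $X\cup X'$ is obtained by doubling all weights. For the larger clusters, doubling has likelihood ratio $2^ne^{-M}$. The doubled monomers cover a site with probability at most $2s$.

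Take $r=\frac12\log_2w$. Then $2^rs\le1$, which means that $(2s)^{r/(r-1)}\le s$. Hölder's inequality gives
$$
p_2\le\mathsf E\big[2^ne^{-M}(2s)^m\big]\le e^{M(2^r-1-r)/r}\,\mathsf E[s^m]^{1-1/r}\le e^{O(Nq/\sqrt w)}\Big(\frac\lambda{1+z}\Big)^{N(1-1/r)}. \tag{13}
$$

Compare (12) with (13), take logarithms, and divide by $N$. As $N\to\infty$ at fixed $w$, we have $b(\Lambda)/N\to0$, and so
$$
\log\lambda\le-\frac{r-1}{r+1}\,q+O(q/\sqrt w).
$$
Thus $1-\lambda\ge(1-O(1/\log w))\,q$. For large $C$ this contradicts the hypothesis of (b). □

### Proof of Theorem 2

For $k\ge2$, induction shows that $c_k(z)=zp_k(z)/(1+z)^k$, where $p_k$ is a polynomial of degree at most $k-2$ with $p_k(0)=1$. Each such $c_k$ vanishes at $0$ and at infinity. By Rolle's theorem, $c_k$ has exactly $k-2$ positive zeros, all simple, and the zeros of successive functions strictly interlace. The first zeros therefore satisfy
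$$1=z_3>z_4>\dots>z_{2d}=z_*.$$
Moreover, $c_{k+1}<0$ on $(z_{k+1},z_k]$, and $c_3<0$ on $(1,\infty)$. Thus $c_0,\dots,c_{2d}$ are all positive below $z_*$, and at each $z>z_*$ one of them is negative.

**Necessity.** Let $z>z_*$, and choose $k\le2d$ with $c_k(z)<0$. Let $S$ consist of a site and $k$ of its neighbors, and put $\eta=(1+wz)/(1+z)$. By (2) and the mean value theorem for finite differences,
$$
\nu(S)=\sum_{j=0}^k(-1)^{k-j}\binom kj\log(1+z\eta^j)=(\log\eta)^k\,c_k(\xi)
$$
for some $\xi\in[z,z\eta^k]$. This is negative for $w$ close to $1$.

**Sufficiency.** Fix $z<\bar z<z_*$, and take $w$ with $zw^{2d}\le\bar z$. We regard $\mathcal A_\Lambda$ as the algebra of functions of $I\subset\Lambda$, with $x_v=\mathbf 1\{v\in I\}$.

Consider a gas on $G\subset\Lambda$ with site activities $a_u\in[z,\,zw^{2d-\deg_Gu}]$. For $v\in G$, let $m(I)$ be the probability that $v$ is occupied in the gas on $G\cap I$. We prove by induction on $|G|$ that
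$$
m\succeq0,\qquad m^2\preceq Km\qquad\text{whenever }\deg_Gv\le2d-1, \tag{14}
$$
where $K\ge1$ depends only on $d,z,\bar z$.

Let $u_1,\dots,u_k$ be the neighbors of $v$ in $G$. Telescoping, as in Weitz's recursion [14], expresses the odds that $v$ is occupied as
$$
x_va_v\prod_{j=1}^k(1+t_j),\qquad t_j=\theta m_j .
$$
Here $m_j$ is the occupation probability of $u_j$ in $G\setminus v$, with the activities of $u_1,\dots,u_{j-1}$ multiplied by $w$. Removing $v$ lowers the degree of every $u_j$, so the induction hypothesis applies to each $m_j$. Hence
$$0\preceq t_j^n\preceq(\theta K)^{n-1}t_j,\qquad n\ge1.$$

Let $f(s)$ be one of $\log(1+s)$, $s/(1+s)$ and $s^2/(1+s)^2$. The function $f(a\prod_j(1+t_j))$ is analytic and bounded on a fixed polydisc about $t=0$, uniformly for $a\in[z,\bar z]$. Group its Taylor terms by the set $T$ of variables that occur. For small $\theta K$, it then lies, in the order $\preceq$, between the two elements
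$$
\sum_{T\subset\{1,\dots,k\}}\Big[\Big(a\frac d{da}\Big)^{|T|}f(a)\pm L\theta K\Big]\prod_{j\in T}t_j, \tag{15}
$$
where $L$ depends only on $d,z,\bar z$.

For the first function, the derivatives in (15) are $c_{|T|}(a)$. For the second, they are $c_{|T|+1}(a)$. Choose $\tau>0$ such that $c_0,\dots,c_{2d}\ge2\tau$ on $[z,\bar z]$. Let $\Gamma$ bound the absolute values of the derivatives for the third function. Set $K=1+\Gamma/\tau$, and take $\theta$ small enough that (15) holds and $L\theta K\le\tau$. For $k\le2d-1$ we obtain
$$
m\succeq\tau\,x_v\prod_j(1+t_j),\qquad m^2\preceq(\Gamma+\tau)\,x_v\prod_j(1+t_j).
$$
This proves (14), including the initial case $k=0$.

Finally, take all activities equal to $z$. For any $v\in G$, now allowing $k=2d$, the bound (15) for the logarithm gives
$$
\log Z_{G\cap I}-\log Z_{(G\setminus v)\cap I}=x_v\log\Big(1+z\prod_j(1+t_j)\Big)\succeq0 .
$$
Remove the sites of $\Lambda$ one by one and sum these inequalities. This shows that $\log Z_I=\sum_S\nu(S)x^S\succeq0$. The choice of $w$ did not depend on $\Lambda$, so Lemma 1 completes the proof. □
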